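# Robustness Reduces to Regularization Locally: The Sharp Radius for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear classifiers, the adversarial risk is a regularized risk. Robin, Pinot and Chevaleyre showed that this exact equivalence fails for two-layer networks, and proposed to seek an approximate one near a reference distribution and a random initialization. We determine how far such an equivalence extends, and hence how far their impossibility can be strengthened. Consider networks of width $m$ with a smoothed ReLU in dimension $d$, weights within distance $R$ of initialization, inputs within Wasserstein distance $r$ of a standard Gaussian, and arbitrary labels. Up to constants, and until it reaches order one, the error of the best regularizer per unit of attack radius is
$$(1+r)\Big(\frac{R}{\sqrt d}+\frac{R^2}{\sqrt m}\Big).$$
The upper bound is attained by an explicit loss-modulated regularizer. The lower bound holds for every regularizer that sees the data only through labels and network outputs. Both hold for every attack norm. For Gaussian inputs, robustness thus reduces asymptotically to regularization if and only if $R=o(\min\{\sqrt d,m^{1/4}\})$.

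## 1 Introduction

Adversarial training (Madry et al., 2018) protects a classifier by attacking every sample at every optimization step, which makes it expensive. For a model $f$, labels $y\in\{\pm1\}$ and the logistic loss $L(u)=\log(1+e^{-u})$, the risk and the adversarial risk are
$$\mathcal R(\mathcal D;\theta)=\mathbb E_{\mathcal D}\,L\big(yf(\theta,x)\big),\qquad \mathcal R_\delta(\mathcal D;\theta)=\mathbb E_{\mathcal D}\max_{\|\tau\|\le\delta}L\big(yf(\theta,x+\tau)\big).$$
The attacks become unnecessary if the *adversarial gap* $\mathcal A_\delta=\mathcal R_\delta-\mathcal R$ can be replaced by a regularizer.

**The linear formula and its failure for networks.** When $f(\theta,x)=\theta\cdot x$, one has $\mathcal R_\delta=\mathbb E\,L(y\,\theta\cdot x-\delta\|\theta\|_*)$, which leads to fast solvers (Ribeiro et al., 2023, 2025). Robin et al. (2026) prove that for two-layer networks no separable, data-independent or loss-modulated regularizer equals the gap up to an affine map. Their proofs use hand-built weights and one-point distributions, and give no size for the discrepancy.

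**Does the formula survive locally?** As a way around their result, Robin et al. (2026, Section 5) suggest restricting to distributions near a reference one, such as a Gaussian, and to weights near a random initialization.

Earlier work makes this plausible. Random networks are nearly affine at the scale of an attack (Bubeck et al., 2021), and one-step attacks remain effective in the lazy regime (Wang et al., 2022). The closest result we know is due to Hassani and Javanmard (2024). For ReLU random-feature regression with Euclidean attacks, when width, dimension and sample size are proportional, they replace the attack by a data-independent norm of the output weights. Their hidden layer is frozen. These works leave open how far the hidden layer and the distribution may move, and whether a better regularizer would allow them to move further.

**Our contributions.** We answer both questions up to constant factors (Theorem 2.2).

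- We show that the linear formula remains accurate once $\|\theta\|_*$ is replaced by the mean size of the network's input gradient on Gaussian noise (Section 3). This holds uniformly on an operator-norm ball, which is large enough to solve tasks that linear models cannot.
- We prove a matching lower bound (Section 4). It covers a class containing the three families of Robin et al., allows a distribution-dependent affine map as they do, and holds even when the inputs are exactly Gaussian.

**Notations.** The operators $\nabla$ and $\nabla^2$ act on the input. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\|\cdot\|_*$ for the dual of the attack norm, and $\odot$ for the entrywise product. Scalar functions act on vectors entrywise.

## 2 Preliminaries

We consider networks with parameters $\theta=(W,a)\in\mathbb R^{m\times d}\times\mathbb R^m$, given by
$$f(\theta,x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(w_i\cdot x).$$
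At the initialization $\theta^0=(W^0,a^0)$, the rows $w_i^0\sim\mathcal N(0,I_d/d)$ and the uniform signs $a_i^0\in\{\pm1\}$ are all independent.

**Assumption 2.1.** The activation $\sigma$ is $C^3$, nondecreasing, convex and not affine, and $\sigma',\sigma'',\sigma'''$ are bounded.

Softplus qualifies. So does ReLU convolved with a smooth, even, compactly supported probability density, which is one of the activations of Robin et al.

The attack norm is arbitrary. We scale it so that $\max_{\|\tau\|\le1}\|\tau\|_2=1$, which gives $\|\cdot\|_*\le\|\cdot\|_2$. The main examples are $\|\cdot\|_2$ and $\sqrt d\,\|\cdot\|_\infty$. We fix any $\bar\delta>0$ and take $0<\delta\le\bar\delta$. **All constants depend only on $\sigma$ and $\bar\delta$.** The positive constants $c,C$ may change from line to line.

**Neighborhoods.** For $R\ge1$ and $r\ge0$, let
$$\mathcal B_R=\{\theta:\ \|W-W^0\|_{\rm op}\le R,\ \|a-a^0\|_2\le R\}.$$
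Let $\mathcal P_r$ be the set of distributions on $\mathbb R^d\times\{\pm1\}$ whose input marginal is within Euclidean $2$-Wasserstein distance $r$ of $\gamma$. Labels are unrestricted. Throughout,
$$\kappa=\frac1{\sqrt d}+\frac R{\sqrt m},\qquad \eta=R\kappa=\frac R{\sqrt d}+\frac{R^2}{\sqrt m}.$$

**Measuring the failure of equivalence.** Call a real-valued regularizer $\Omega(\mathcal D;\theta)$ *output-based* if it is a function of $\theta$ and of the law of $(y,f(\theta,x))$ under $\mathcal D$. No regularity is required, and the function may depend on $\theta^0,\delta,R,r$. Data-independent and loss-modulated regularizers are output-based. Define
$$\mathcal E(R,r)=\inf_{\Omega}\ \sup_{\mathcal D\in\mathcal P_r}\ \inf_{\alpha>0,\ \alpha_0\in\mathbb R}\ \sup_{\theta\in\mathcal B_R}\big|\mathcal A_\delta(\mathcal D;\theta)-\alpha\,\Omega(\mathcal D;\theta)-\alpha_0\big|,$$
where $\Omega$ ranges over output-based regularizers. An equivalence in the sense of Robin et al. would make $\mathcal E$ vanish.

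**Theorem 2.2.** *There are constants $c,C,R_0,N_0$ such that for all $m,d\ge N_0$, $R\ge R_0$ and $r\ge0$, the following holds with probability at least $0.99$ over $\theta^0$. If $(1+r)\eta\le1$, then*
$$c\,\delta\,(1+r)\,\eta\ \le\ \mathcal E(R,r)\ \le\ C\,\delta\,(1+r)\,\eta .$$
*Otherwise $\mathcal E(R,r)\ge c\,\delta$.*

The theorem combines Propositions 3.2 and 4.1. For Gaussian inputs, the critical radius is $\min\{\sqrt d,m^{1/4}\}$. In particular, width beyond $d^2$ does not enlarge it, and infinite width does not restore equivalence in a fixed dimension. For bounded $R$, the inputs may move by $o(\sqrt d)$ in Wasserstein distance, and no further.

## 3 Recovering equivalence from small curvature

The property that replaces linearity is a uniform bound on the operator norm of the input Hessian. Its proof is in Appendix A.2.

**Proposition 3.1 (Small curvature).** *On an event of probability at least $1-3e^{-d}$, the following holds for all $R\ge1$, all $(W,a)\in\mathcal B_R$ and all $x$. Write $f=\tilde f+\hat f$, where $\tilde f$ has weights $(W,a^0)$ and $\hat f$ has weights $(W,a-a^0)$. Then*
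$$\|W\|_{\rm op}\le C\sqrt m\,\kappa,\qquad \|\nabla\hat f(x)\|_2\le C\eta,\qquad \|\nabla^2\tilde f(x)\|_{\rm op}\le C\eta\Big(1+\frac{\|x\|_2}{\sqrt d}\Big).$$

We call this event the *curvature event*.

### 3.1 Matching values and minima

Define a data-independent quantity $\rho$ and a loss-modulated regularizer $\Omega^\star_\delta$ by
$$\rho(\theta)=\mathbb E_{\xi\sim\gamma}\|\nabla f(\theta,\xi)\|_*,\qquad \Omega^\star_\delta(\mathcal D;\theta)=\mathbb E_{\mathcal D}\,L\big(yf(\theta,x)-\delta\rho(\theta)\big)-\mathcal R(\mathcal D;\theta).$$
For a linear model, $\rho(\theta)=\|\theta\|_*$.

**Proposition 3.2.** *On the curvature event, for all $R\ge1$, $r\le\sqrt d$, $\theta\in\mathcal B_R$ and $\mathcal D\in\mathcal P_r$,*
$$|\mathcal A_\delta(\mathcal D;\theta)-\Omega^\star_\delta(\mathcal D;\theta)|\le C\delta(1+r)\eta .$$

The direction of the best attack may change from one sample to the next. Its effect on the output, however, is governed by the *norm* of the gradient, and this norm concentrates. Controlling such fluctuations by the operator norm of the Hessian is the idea behind second-order Poincaré inequalities (Chatterjee, 2009).

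*Proof.* Let $\tilde g=\|\nabla\tilde f\|_*$. Taylor's formula and Proposition 3.1 give, for all $(x,y)$,
$$\Big|\min_{\|\tau\|\le\delta}yf(x+\tau)-\big(yf(x)-\delta\tilde g(x)\big)\Big|\le C\delta\eta\Big(1+\frac{\|x\|_2}{\sqrt d}\Big).\tag{1}$$
Since $\|\cdot\|_*\le\|\cdot\|_2$, the function $\tilde g$ is locally Lipschitz, with $\|\nabla\tilde g\|_2\le\|\nabla^2\tilde f\|_{\rm op}$ almost everywhere. The Gaussian Poincaré inequality gives $\operatorname{Var}_\gamma\tilde g\le C\eta^2$. Moreover $\big|\tilde g-\|\nabla f\|_*\big|\le C\eta$ everywhere. Hence
$$\|\tilde g-\rho\|_{L^2(\gamma)}+\big\|\,\|\nabla f\|_*-\rho\,\big\|_{L^2(\gamma)}\le C\eta.\tag{2}$$
Couple an input $x$ drawn from $\mathcal D$ with $\xi\sim\gamma$ so that $\mathbb E\|x-\xi\|_2^2\le r^2$. Then $\mathbb E\|x\|_2^2\le4d$, and by Cauchy–Schwarz,
$$\mathbb E|\tilde g(x)-\tilde g(\xi)|\le C\eta\,\mathbb E\Big[\Big(1+\frac{\|x\|_2+\|\xi\|_2}{\sqrt d}\Big)\|x-\xi\|_2\Big]\le C\eta r .$$
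Combine this with (1) and (2), using that $L$ is decreasing and $1$-Lipschitz. ∎

Consequently, on any subset of $\mathcal B_R$, a minimizer of $\mathcal R+\Omega_\delta^\star$ minimizes $\mathcal R_\delta$ up to $2C\delta(1+r)\eta$. By (2), one backward pass at a single noise input estimates $\rho(\theta)$ with mean error $C\eta$.

### 3.2 Matching gradients

Robin et al. also reject candidates by comparing their parameter gradients with those of the linearized gap. With $q=-L'$, that gap and the linearization of our regularizer are
$$A(\mathcal D;\theta)=\mathbb E_{\mathcal D}\big[q(yf)\,\|\nabla f\|_*\big],\qquad \Omega_+(\mathcal D;\theta)=\mathbb E_{\mathcal D}[q(yf)]\,\rho(\theta).$$
Their hidden-layer gradients are close as well, as we prove in Appendix A.3.

**Proposition 3.3.** *Suppose the attack norm is Euclidean and $\eta\le1$. On the curvature event, let $\mathcal D\in\mathcal P_0$, and let $\theta\in\mathcal B_R$ satisfy $\rho(\theta)>0$. Along every direction $(V,0)$ with $\|V\|_F=1$, the one-sided derivatives of $A(\mathcal D;\cdot)$ and $\Omega_+(\mathcal D;\cdot)$ at $\theta$ differ by at most $C\eta\,(1+1/\rho(\theta))$.*

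When these gradients exist, and their norms and $\rho$ are bounded below, their cosine similarity is therefore $1-O(\eta^2)$.

### 3.3 Solving a nonlinear task inside the neighborhood

The ball $\mathcal B_R$ contains useful nonlinear classifiers. Let $d$ be even, $J=\operatorname{diag}(I_{d/2},-I_{d/2})$, $x\sim\gamma$ and $y=\operatorname{sign}(x^\top Jx)$. The label is an even function of $x$, so every classifier $\operatorname{sign}(v\cdot x)$ with $v\ne0$ has error $1/2$.

**Proposition 3.4.** *If $m\ge R^2d$, there is a parameter $\theta$, depending on $\theta^0$, that lies in $\mathcal B_R$ on the curvature event and whose classification error, averaged over $\theta^0$, is at most $C(R^{-2/3}+d^{-1})$.*

For $R=d^{1/10}$ and $m\ge d^{6/5}$, both this error and $\eta$ tend to zero. That linearized networks can fit quadratics is known (Ghorbani et al., 2019). Appendix A.4 gives a short proof in the form needed here.

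## 4 Rejecting regularizers by transport along level sets

We now show that no output-based regularizer improves on $\Omega^\star_\delta$ by more than a constant factor. Let $\mathcal D_0$ have Gaussian inputs and independent uniform labels.

**Proposition 4.1.** *There are constants $c,R_0,N_0$ such that, for $m,d\ge N_0$, $R\ge R_0$ and $r\ge0$, the following holds with probability at least $0.99$, together with the curvature event. There exist $\theta_1,\theta_2,\theta_3$ within Euclidean distance $R$ of $\theta^0$ such that, for every $\varsigma\in\{\pm1\}^3$, some $\mathcal D_\varsigma\in\mathcal P_r$ satisfies, for $j=1,2,3$:*

1. *the pair $(y,f(\theta_j,x))$ has the same law under $\mathcal D_\varsigma$ and $\mathcal D_0$;*
2. *$\varsigma_j\big(\mathcal A_\delta(\mathcal D_\varsigma;\theta_j)-\mathcal A_\delta(\mathcal D_0;\theta_j)\big)\ge\chi$, where $\chi=c\,\delta\min\{1,(1+r)\eta\}$.*

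*In particular, $\mathcal E(R,r)\ge\chi/2$.*

The Euclidean ball is contained in $\mathcal B_R$, so Theorem 2.2 also holds for Euclidean neighborhoods. The complete proof is in Appendix A.5.

> *Proof sketch.* We perturb $W^0$ so that the network acquires a large constant slope along an admissible attack direction $v$, together with a term of order $\eta\,(v\cdot x)\,t$, where $t$ is another input coordinate. The part $R/\sqrt d$ of $\eta$ comes from the interaction of the perturbation with the initial weights. The part $R^2/\sqrt m$ comes from its interaction with itself.
>
> Increasing $t$ by $\ell$ then strengthens the attack by about $\delta\ell\eta$. A small correction in a third coordinate restores the output exactly, so the move is invisible to the regularizer. For large $r$, we transport mass over a distance $\ell\asymp r$. For small $r$, we take $\ell=1$ and exchange labels between the two ends of the move, which keeps the inputs Gaussian.
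>
> We do this for three networks at once, choosing the sign of each change freely. No affine recalibration can follow an alternating pattern of signs.

The scale $m^{1/4}$ is also the one at which quadratic terms emerge in the analyses of feature learning by Bai and Lee (2020) and Moniri et al. (2024), which do not concern robustness.

## 5 Scope and remaining questions

The impossibility of Robin et al. can be strengthened to an error of order $\delta$, for exactly Gaussian inputs, at distance of order $\min\{\sqrt d,m^{1/4}\}$ from initialization. It cannot be strengthened in this way at any smaller order of distance.

**Other models.** We treat two classes and one hidden layer. Our constants depend on the smoothing of ReLU, and we do not claim the same rate for ReLU itself.

**Samples and trajectories.** Our upper bounds concern population risks. The proof of Proposition 3.2 also bounds the expected error on a fresh batch, but it gives no uniform bound on a reused training set. The lower bound concerns equivalence of objectives, and does not by itself separate their minimizers. It would be interesting to know on which tasks adversarial training reaches networks like those of Proposition 4.1.

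## A Proofs

### A.1 Technical lemmas

We use the following standard facts (Boucheron et al., 2013; Ledoux and Talagrand, 1991, Theorem 4.12; Vershynin, 2018).

- **Poincaré inequality.** For locally Lipschitz $h$, $\operatorname{Var}_\gamma h\le\mathbb E_\gamma\|\nabla h\|_2^2$.
- **Gaussian concentration.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. The same bound holds for the probability of being at distance more than $u$ from a set of Gaussian measure at least $1/2$.
- **Contraction.** For independent uniform signs $a_i$, a bounded set $T$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$, we have $\mathbb E\sup_{t\in T}|\sum_i a_i\varphi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_i a_it_i|$.
- **Bounded differences.** If changing the $i$-th of several independent variables changes $Z$ by at most $c_i$, then $\mathbb P(Z>\mathbb EZ+u)\le\exp(-2u^2/\sum_i c_i^2)$.
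- **Nets.** There is a set $N$ of at most $9^d$ unit vectors such that $\|M\|_{\rm op}\le2\max_{v\in N}|v^\top Mv|$ for every symmetric $d\times d$ matrix $M$.

**Lemma A.1.** *Let $G=\sqrt d\,W^0$ have rows $g_i$. With probability at least $1-3e^{-d}$, for all $b\in\mathbb R^m$ and $\zeta\in\mathbb R^d$:*

1. $\|G\|_{\rm op}\le C(\sqrt m+\sqrt d)$;
2. $\|\sum_i b_i\,g_ig_i^\top\|_{\rm op}\le C(\sqrt m\,\|b\|_2+d\,\|b\|_\infty)$;
3. $\|\sum_i a_i^0\sigma''(g_i\cdot\zeta)\,g_ig_i^\top\|_{\rm op}\le C(\sqrt{md}+d)(1+\|\zeta\|_2)$.

*Proof.* The eighth moment of a standard Gaussian is $105$. By Markov's inequality, the convex set $Q=\{u\in\mathbb R^m:\|u\|_8^8\le210m\}$ has Gaussian measure at least $1/2$. Outside an event of probability $9^de^{-9d/2}\le e^{-d}$, every $v\in N$ therefore satisfies
$$Gv=u+u',\qquad u\in Q,\qquad\|u'\|_2\le3\sqrt d,$$
where $u$ is the projection of $Gv$ onto $Q$. By Hölder's inequality, $\|u\|_2$, $\|u\|_4^2$ and $\|u\|_8^4$ are all at most $C\sqrt m$. The net bound applied to $G^\top G$ gives claim 1. Claim 2 follows from
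$$\sum_i|b_i|(u_i+u_i')^2\le2\|b\|_2\|u\|_4^2+2\|b\|_\infty\|u'\|_2^2 .$$

The function $(\sum_i\|g_i\|_2^4)^{1/4}$ is $1$-Lipschitz in $G$ and has mean at most $(3md^2)^{1/4}$. Outside another event of probability $e^{-d}$, we thus have $\sum_i\|g_i\|_2^4\le Cmd^2$.

Condition on such a $G$ and fix $v\in N$. The quadratic form in claim 3 is $\sum_i a_i^0\sigma''(g_i\cdot\zeta)(u_i+u_i')^2$. Replacing $(u_i+u_i')^2$ by $u_i^2$ changes it by at most
$$C(\|u\|_2\|u'\|_2+\|u'\|_2^2)\le C(\sqrt{md}+d).$$
For an integer $k\ge1$, let
$$Z_{v,k}=\sup_{\|\zeta\|_2\le k}\Big|\sum_i a_i^0u_i^2\,\sigma''(g_i\cdot\zeta)\Big|.$$
Omit the terms with $u_i=0$. Apply contraction to the $C$-Lipschitz functions $t\mapsto u_i^2(\sigma''(t/u_i^2)-\sigma''(0))$, evaluated at $t_i=u_i^2\,g_i\cdot\zeta$. This gives
$$\mathbb E\,Z_{v,k}\le C\|u\|_4^2+Ck\Big(\sum_i u_i^4\|g_i\|_2^2\Big)^{1/2}\le Ck\sqrt{md},$$
because $\sum_i u_i^4\|g_i\|_2^2\le\|u\|_8^4(\sum_i\|g_i\|_2^4)^{1/2}\le Cmd$.

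Flipping $a_i^0$ changes $Z_{v,k}$ by at most $Cu_i^2$, and $\sum_i u_i^4\le Cm$. For a larger constant $C$, bounded differences gives $\mathbb P(Z_{v,k}>Ck\sqrt{md})\le e^{-4k^2d}$. The sum of these probabilities over $v\in N$ and $k\ge1$ is at most $e^{-d}$, which proves claim 3. ∎

The curvature event is the event of this lemma.

### A.2 Proof of Proposition 3.1: small curvature

Let $\Delta=W-W^0$. By claim 1 and $R\ge1$, both $\|W^0\|_{\rm op}$ and $\|W\|_{\rm op}$ are at most $C\sqrt m\,\kappa$. Hence
$$\|\nabla\hat f(x)\|_2=m^{-1/2}\big\|W^\top\big((a-a^0)\odot\sigma'(Wx)\big)\big\|_2\le C\kappa R=C\eta .$$
We have $\nabla^2\tilde f(x)=m^{-1/2}W^\top DW$, where $D=\operatorname{diag}(a^0\odot\sigma''(Wx))$. Replacing the two outer factors $W$ by $W^0$ changes the operator norm by at most
$$Cm^{-1/2}R\,(\|W\|_{\rm op}+\|W^0\|_{\rm op})\le C\eta.$$
Next write $D=\operatorname{diag}(a^0\odot\sigma''(W^0x))+\operatorname{diag}(b)$, where $\|b\|_\infty\le C$ and $\|b\|_2\le C\|\Delta x\|_2$. Claims 2 and 3, with $\zeta=x/\sqrt d$, give
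$$\frac{\|W^{0\top}DW^0\|_{\rm op}}{\sqrt m}\le C\Big(\frac1{\sqrt d}+\frac1{\sqrt m}\Big)\Big(1+\frac{\|x\|_2}{\sqrt d}\Big)+\frac{C\|\Delta x\|_2}{d}.\tag{3}$$
The bound $\|\Delta x\|_2\le R\|x\|_2$ completes the proof. ∎

### A.3 Proof of Proposition 3.3: matching gradients

Dots denote right derivatives along $W+tV$ at $t=0$. Let $g=\|\nabla f\|_2$. Dominated convergence gives $\dot\rho=\mathbb E\dot g$ and
$$\dot A-\dot\Omega_+=\mathbb E\big[q'(yf)\,y\dot f\,(g-\rho)\big]+\mathbb E\big[q(yf)\,(\dot g-\mathbb E\dot g)\big].\tag{4}$$
Both $|q|$ and $|q'|$ are at most $1$. Since $\eta\le1$, we have $\|a\|_2\le2\sqrt m$ and $\|a\|_\infty\le2R$. Thus $|\dot f(x)|\le C\|Vx\|_2$, and $\|\dot f\|_{L^2(\gamma)}\le C$. By (2), the first term of (4) is at most $C\eta$ in absolute value.

For the second term, write
$$\nabla\dot f(x)=k(x)+m^{-1/2}W^\top\big(a\odot\sigma''(Wx)\odot Vx\big),\qquad k(x)=m^{-1/2}V^\top\big(a\odot\sigma'(Wx)\big).$$
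The second summand has $L^2(\gamma)$ norm at most $C\kappa R=C\eta$. We have $\|k(x)\|_2\le C$, and the Jacobian of $k$ has Frobenius norm at most $C\eta$. Applying the Poincaré inequality to each coordinate of $k$, we find that $\nabla\dot f$ is within $C\eta$ of the constant vector $\bar k=\mathbb Ek$ in $L^2(\gamma)$.

At every $x$ there is a vector $u$ with $\|u\|_2\le1$, $\nabla f=gu$ and $\dot g=u\cdot\nabla\dot f$. This includes the case $g=0$. Hence $\dot g$ is within $C\eta$ of $u\cdot\bar k$ in $L^2(\gamma)$. Finally,
$$\rho\;u\cdot\bar k=\bar k\cdot\nabla\tilde f+\bar k\cdot\nabla\hat f+(\rho-g)\,u\cdot\bar k .$$
The first term has standard deviation at most $C\eta$, by the Poincaré inequality and Proposition 3.1. The other two have $L^2(\gamma)$ norm at most $C\eta$. So $\dot g$ has standard deviation at most $C\eta(1+1/\rho)$, which bounds the second term of (4). ∎

### A.4 Proof of Proposition 3.4: a nonlinear task

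Take $a=a^0$ and $w_i=w_i^0+\epsilon a_i^0Jw_i^0$, where $\epsilon=c_*R\sqrt{d/m}$ and $c_*\le1/2$ is a small constant. Then $\epsilon\le1/2$, and on the curvature event $\|W-W^0\|_{\rm op}=\epsilon\|W^0\|_{\rm op}\le R$.

Fix $x$ with $d/2\le\|x\|_2^2\le2d$, and let $s_\pm=\|x\pm\epsilon Jx\|_2^2/d\in[1/8,9/2]$. For $Z\sim\mathcal N(0,1)$, the function $\varphi(s)=\mathbb E\sigma(\sqrt sZ)$ satisfies $\varphi'(s)=\frac12\mathbb E\sigma''(\sqrt sZ)\ge c$ on this interval. Since $s_+-s_-=4\epsilon\,x^\top Jx/d$,
$$y\,\mathbb E_{\theta^0}f(\theta,x)=\frac{\sqrt m}2\,|\varphi(s_+)-\varphi(s_-)|\ge cR\,\frac{|x^\top Jx|}{\sqrt d}.$$
The neurons are independent, so $\operatorname{Var}_{\theta^0}f(\theta,x)\le C$.

Under $\gamma$, the variable $x^\top Jx$ is twice the inner product of two independent standard Gaussian vectors in $\mathbb R^{d/2}$. Conditioning on one of them gives $\mathbb P(|x^\top Jx|\le u\sqrt d)\le Cu+C/d$. The condition on $\|x\|_2$ fails with probability at most $C/d$. By Chebyshev's inequality, the average error is at most $Cu+C/(Ru)^2+C/d$. Take $u=R^{-2/3}$. ∎

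### A.5 Proof of Proposition 4.1: the lower bound

We choose a large constant $\lambda$, then a large $R_0\ge4\lambda^2$ and a small $\epsilon_0\le1$, and finally a large $N_0$. The constants $c,C$ and those hidden in $O(\cdot)$ do not depend on these four choices.

It suffices to prove items 1 and 2 when $(1+r)\eta\le\epsilon_0$. Otherwise, decrease $r$, and then $R$ if necessary, until equality holds. For $N_0$ large, this keeps $R\ge R_0$, and it costs only a factor $\epsilon_0$ in the final constant.

**Step 1: the three networks.** By our normalization, there is a vector $v$ with $\|v\|=\|v\|_2=1$. Complete it to an orthonormal family $v,e_1,e_2,e_3,e_1',e_2',e_3'$, and write
$$x=x_0v+\sum_k s_ke_k+\sum_k t_ke_k'+z,$$
where $z$ is orthogonal to these seven vectors. We identify $x$ with $(x_0,s,t,z)$.

Set $a=a^0$, $b_i=\operatorname{sign}(w_i^0\cdot v)$ and $\beta=R/4$. The parameter $\theta_j$ has output weights $a$ and hidden weights $W^{(j)}=W^0+\Delta^{(j)}$, with rows
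$$w_i^{(j)}=w_i^0+\frac1{\sqrt m}\Big(a_i(\lambda^2v+\lambda e_j)+\beta b_i(v+a_ie_j')\Big).$$
Since $\lambda\le\lambda^2\le\beta$, each row of $\Delta^{(j)}$ has norm at most $R/\sqrt m$. Thus $\|\Delta^{(j)}\|_F\le R$. Write $f_j=f(\theta_j,\cdot)$.

**Step 2: estimates at the point $z$.** At $z$, all three networks have preactivations $\xi_i=w_i^0\cdot z$. Define
$$\mu(z)=\frac1m\sum_i\sigma'(\xi_i),\qquad T_{jk}(z)=\frac1{\sqrt m}\sum_i a_i\,h_i^{jk}\,\sigma''(\xi_i),$$
where
$$h_i^{jk}=(w_i^{(j)}\cdot v)(w_i^{(j)}\cdot e_k')-(w_i^0\cdot v)(w_i^0\cdot e_k').$$

Fix $z$ with $d/2\le\|z\|_2^2\le2d$. Over the initialization, the $\xi_i$ are i.i.d. centered Gaussians with variance in $[1/2,2]$. They are independent of $a$ and of the seven distinguished coordinates of the $w_i^0$. By Assumption 2.1, both $\mathbb E\sigma'(\xi_i)$ and $\mathbb E\sigma''(\xi_i)$ are at least some constant $2c_0>0$.

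Independence of the signs gives $\mathbb Ef_j(z)^2\le C$. Moreover,
$$\nabla f_j(z)-\mu(z)(\lambda^2v+\lambda e_j)=\frac1{\sqrt m}\sum_i a_i\sigma'(\xi_i)w_i^0+\frac\beta m\sum_i\sigma'(\xi_i)\,b_i(a_iv+e_j').$$
Both sums have independent centered terms, so the second moment of this vector is at most $C(1+\beta^2/m)\le C$.

Expanding $h_i^{jk}$ gives
$$a_ih_i^{jk}=\mathbf 1_{j=k}\Big(\frac{\beta\,|w_i^0\cdot v|}{\sqrt m}+\frac{\beta^2+\lambda^2\beta a_ib_i}{m}\Big)+\frac{(\lambda^2+\beta a_ib_i)(w_i^0\cdot e_k')}{\sqrt m}.$$
This variable has second moment at most $C\eta^2/m$. Its mean is zero for $j\ne k$. For $j=k$, its mean is
$$\beta\sqrt{\frac2{\pi dm}}+\frac{\beta^2}m\ge\frac\eta{16\sqrt m}.$$
With $c_1=c_0/16$, we obtain $\mathbb ET_{jj}\ge2c_1\eta$, $\mathbb ET_{jk}=0$ for $j\ne k$, and $\operatorname{Var}T_{jk}\le C\eta^2/m$ for all $j,k$.

For a large constant $M$, call $z$ *good* if, for all $j$ and all $k\ne j$:

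- $d/2\le\|z\|_2^2\le2d$ and $\mu(z)\ge c_0$;
- $|f_j(z)|\le M$ and $\|\nabla f_j(z)-\mu(z)(\lambda^2v+\lambda e_j)\|_2\le M$;
- $T_{jj}(z)\ge c_1\eta$ and $|T_{jk}(z)|\le c_1\eta/4$.

For $M$ and $N_0$ large, Chebyshev's inequality shows that a Gaussian $z$ is good with probability at least $0.998$, jointly over $z$ and $\theta^0$. By Markov's inequality, with probability at least $0.996$ over $\theta^0$, the good $z$ have Gaussian measure at least $1/2$. Intersecting with the curvature event leaves probability at least $0.99$. We fix such a $\theta^0$ from now on.

**Step 3: estimates near a good $z$.** Let $U_z$ be the Euclidean ball of radius $1/\eta\le\sqrt d$ around $z$. By Proposition 3.1, throughout $U_z$,
$$\|\nabla^2f_j\|_{\rm op}\le C\eta,\qquad\|\nabla f_j-\mu(z)(\lambda^2v+\lambda e_j)\|_2\le C.\tag{5}$$
We also claim that, throughout $U_z$,
$$v^\top\nabla^2f_j(x)\,e_k'=T_{jk}(z)+O(\eta/R).\tag{6}$$
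The left side equals
$$\frac1{\sqrt m}\sum_i a_i(w_i^0\cdot v)(w_i^0\cdot e_k')\,\sigma''(w_i^{(j)}\cdot x)+\frac1{\sqrt m}\sum_i a_ih_i^{jk}\,\sigma''(w_i^{(j)}\cdot x).$$
Since $\Delta^{(j)}z=0$, we have $\|\Delta^{(j)}x\|_2\le R/\eta\le\sqrt d$. By (3), the first sum is $O(\kappa)$.

For the second sum, write
$$h^{jk}=(\Delta^{(j)}v)\odot(W^{(j)}e_k')+(W^0v)\odot(\Delta^{(j)}e_k').$$
This gives $\|h^{jk}\|_2\le(R/\sqrt m)\cdot C\sqrt m\,\kappa=C\eta$. The second sum therefore differs from $T_{jk}(z)$ by at most
$$Cm^{-1/2}\|h^{jk}\|_2\,\|W^{(j)}(x-z)\|_2\le C\kappa .$$
As $\kappa=\eta/R$, this proves (6).

**Step 4: a map that preserves all three outputs.** Fix $\varsigma\in\{\pm1\}^3$ and let $\ell=\max\{1,r/2\}$, so that $(1+r)/3\le\ell\le1+r$.

By (5), an attack inside $U_z$ changes $f_j$ by at most $C_1\lambda^2$, for a constant $C_1$. Set $M'=(C_1+2)/c_0$ and
$$S=\{x:\ z\text{ is good},\ -M'-1\le x_0\le-M',\ s,t\in[0,1]^3\}.$$
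Then $\gamma(S)\ge c$. Every point used below is within distance $C\ell$ of its component $z$. It therefore lies in $U_z$ when $\epsilon_0$ is small.

Let $F=(f_1,f_2,f_3)$. By (5),
$$\partial_sF=\mu(z)\lambda I_3+O(1),\qquad\partial_tF=O(1).\tag{7}$$
For $x=(x_0,s,t,z)\in S$, consider on the ball $\|s'-s\|_2\le\ell$ the map
$$s'\longmapsto s'-\frac{F(x_0,s',t+\ell\varsigma,z)-F(x)}{\mu(z)\lambda}.$$
By (7), it is $(C/\lambda)$-Lipschitz and moves the center by at most $C\ell/\lambda$. For $\lambda$ large it is a contraction of the ball, and its fixed point satisfies $\|s'-s\|_2\le C\ell/\lambda$.

Define $x'=\Psi(x)=(x_0,s',t+\ell\varsigma,z)$. This map is measurable, as a limit of fixed-point iterates, and
$$F(x')=F(x),\qquad x'-x=\ell\Big(\sum_k\varsigma_ke_k'+O(1/\lambda)\Big),\qquad\|x'-x\|_2\le2\ell.\tag{8}$$

Let $\nu$ be the restriction of $\gamma$ to $S$, and let $\nu'$ be its image under $\Psi$. By (8), $\nu$ and $\nu'$ have the same image under $F$.

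For fixed $(x_0,t,z)$, the maps $s\mapsto F(x_0,s,t,z)$ and $s'\mapsto F(x_0,s',t+\ell\varsigma,z)$ multiply distances by factors in $[\mu(z)\lambda-C,\ \mu(z)\lambda+C]$. For $\lambda$ large, $s\mapsto s'$ is therefore injective with a $2$-Lipschitz inverse, so it increases Lebesgue densities by a factor of at most $8$. When $\ell=1$, the seven distinguished coordinates of $x'$ are bounded by a constant, and their Gaussian density is bounded below. Hence there is a constant $p\in(0,1]$ such that
$$p\,\nu'\le\gamma\qquad\text{when }\ell=1.\tag{9}$$

**Step 5: the effect on adversarial losses.** Fix $x\in S$ and $j$. Let $\underline f_j(x)$ and $\overline f_j(x)$ be the minimum and maximum of $f_j(x+\tau)$ over $\|\tau\|\le\delta$. Since $f_j(x')=f_j(x)$,
$$B(\tau):=f_j(x+\tau)-f_j(x'+\tau)=-\int_0^1\!\!\int_0^1(x'-x)^\top\nabla^2f_j\big(x+u_1(x'-x)+u_2\tau\big)\,\tau\;du_1\,du_2 .$$
In particular, $|B(\tau)|\le C\delta\ell\eta$ for every admissible $\tau$.

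Let $\tau$ attain $\underline f_j(x)$ or $\underline f_j(x')$. The attack $-\delta v$ is admissible, and $\nabla f_j=\mu(z)\lambda^2v+O(\lambda)$ by (5). Comparing the two attacks gives $v\cdot\tau\le-\delta(1-C/\lambda)$. Since $\|\tau\|_2\le\delta$, it follows that $\|\tau+\delta v\|_2\le C\delta/\sqrt\lambda$. By (5), (6) and (8),
$$\varsigma_jB(\tau)\ge\delta\ell\Big(T_{jj}-\sum_{k\ne j}|T_{jk}|-\frac{C\eta}R-\frac{C\eta}{\sqrt\lambda}\Big)\ge\frac{c_1}4\,\delta\ell\eta$$
for $\lambda$ and $R_0$ large.

If $\tau$ and $\tau'$ are minimizing attacks at $x$ and $x'$ respectively, then $B(\tau)\le\underline f_j(x)-\underline f_j(x')\le B(\tau')$. Therefore
$$\varsigma_j\big(\underline f_j(x)-\underline f_j(x')\big)\ge\frac{c_1}4\delta\ell\eta,\qquad|\overline f_j(x)-\overline f_j(x')|\le C\delta\ell\eta.\tag{10}$$

By (5) and the definition of $S$, we have $f_j(x')=f_j(x)\le-c_0M'\lambda^2+C\lambda$. Our choice of $M'$ then makes both $\overline f_j(x)$ and $\overline f_j(x')$ at most $-\lambda^2$, for $\lambda$ large.

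The adversarial losses for the labels $+1$ and $-1$ are $L_j^+=L(\underline f_j)$ and $L_j^-=L(-\overline f_j)$. We have $-L'\ge1/2$ on $(-\infty,0]$ and $|L'|\le e^{-\lambda^2}$ on $[\lambda^2,\infty)$. For $\lambda$ large, (10) gives
$$\varsigma_j\big(L_j^+(x')-L_j^+(x)\big)\ge\frac{c_1}8\delta\ell\eta,\qquad|L_j^-(x')-L_j^-(x)|\le\frac{c_1}{16}\delta\ell\eta.\tag{11}$$

**Step 6: the distributions.** Write $[+]$ and $[-]$ for the point masses on the two labels, and set
$$\mathcal D_\varsigma=\begin{cases}\mathcal D_0+\frac p2\,(\nu'-\nu)\otimes([+]-[-])&\text{if }r<2,\\[3pt]\mathcal D_0+\frac12\,(\nu'-\nu)\otimes[+]&\text{if }r\ge2.\end{cases}$$
Both are probability measures, by $\nu\le\gamma$ and (9). In the first case the input marginal is exactly $\gamma$. In the second, it is obtained from $\gamma$ by moving mass over a distance of at most $2\ell=r$. Thus $\mathcal D_\varsigma\in\mathcal P_r$.

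Item 1 holds because $\nu$ and $\nu'$ have the same image under $F$. In particular, the clean risks under $\mathcal D_\varsigma$ and $\mathcal D_0$ agree at each $\theta_j$. Integrating (11) against $\nu$ gives, in both cases,
$$\varsigma_j\big(\mathcal A_\delta(\mathcal D_\varsigma;\theta_j)-\mathcal A_\delta(\mathcal D_0;\theta_j)\big)\ge\frac{p\,c_1}{32}\,\gamma(S)\,\delta\ell\eta\ge c\,\delta(1+r)\eta .$$
This is item 2.

**Step 7: conclusion.** Let $\Omega$ be output-based, and put $\omega_j=\Omega(\mathcal D_0;\theta_j)$. Relabel the networks so that $\omega_1\le\omega_2\le\omega_3$, and take $\varsigma=(+1,-1,+1)$. By item 1, $\Omega(\mathcal D_\varsigma;\theta_j)=\omega_j$ as well.

Suppose that, for each of $\mathcal D_0$ and $\mathcal D_\varsigma$, some affine function of $\Omega$ approximates the gap within $\epsilon$ on $\mathcal B_R$. Subtracting the first affine function from the second gives an affine function $\psi$. By item 2,
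$$\psi(\omega_1)\ge\chi-2\epsilon,\qquad\psi(\omega_3)\ge\chi-2\epsilon,\qquad\psi(\omega_2)\le-\chi+2\epsilon .$$
Since $\psi(\omega_2)\ge\min\{\psi(\omega_1),\psi(\omega_3)\}$, we obtain $\epsilon\ge\chi/2$. Hence $\mathcal E(R,r)\ge\chi/2$. ∎
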